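\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Logarithmic Supervision for Peer Grading with Colluding Students}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical peer grading keeps a class of any size truthful with constant instructor work, as long as students act individually.
We ask how much the instructor must grade when students form coalitions that compare their assignments, share their work, and pool their rewards.
We give a scheme for $n$ students in which each student reviews at most two submissions and the instructor checks at most $1+\log_2 n$.
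For every partition of the class into coalitions, only truthful strategies survive the iterated elimination of strictly dominated strategies.
This result assumes a finite grade scale, independent qualities that cannot be guessed without reading, small reading noise, and a large enough penalty that does not depend on $n$.
We then show that the logarithm is necessary, whatever the bounded loss function, in every scheme that fixes the students' positions in advance, treats submissions symmetrically, chooses its checks independently of the reports, and gives every group of students a bounded overlap per member.
Within this class, which contains review trees, constant instructor work is defeated by one coalition of constant size.
If coalitions have at most $s$ members and a check can affect at most $\Lambda$ students, the optimal number of checks in the class is $\Theta(1+\log s+s/\Lambda)$.
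Finally, six checks suffice with probability $1-O(1/n)$ if positions are drawn by lot after the coalitions have formed, while linearly many report-independent checks are needed if the review assignment is public.
\end{abstract}

\section{Introduction}

Peer grading is meant to save the instructor's time, but students have a reason to read carefully only if careless grades may be noticed.
Comparing students with each other is not enough, since a class can agree on wrong grades.
Some submissions must therefore be graded by the instructor, and the basic question is how many.

De Alfaro, Shavlovsky and Polychronopoulos \cite{source} gave a surprising answer.
They arrange the students in a review tree, in which each student shares one submission with her parent and does not know which one.
The instructor grades a constant number of submissions at the root, and truthfulness spreads downward one level at a time.
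Their motivation was the collusion they had observed in classrooms.
Their guarantee, however, concerns students who see only their own assignments and maximize only their own grades.

Students who collude can do more.
They can show each other what they were asked to review, copy each other's evaluations, and compensate a member who is penalized.
Suppose that the top few levels of a review tree do so.
They find out which of their submissions might reach the instructor, and they read only those.
The students below them are then very unlikely to be compared with an informed grade, so they can stop reading as well.
A group whose size does not depend on the class has cut everybody else off from the instructor.

In this paper we determine how much instructor work it takes to prevent this.
The class is partitioned into coalitions that the instructor does not know, and each coalition acts as one player.
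The partition may depend on the students' positions in the scheme, but not on the random assignment of submissions.
We ask that every equilibrium be truthful, for every partition.
We also drop the restriction of \cite{source} to admissible strategies: students may coordinate on any feature of a submission, such as a hash of its content.
Grades lie on a finite scale, and penalties are bounded independently of the class size $n$.

Our first result is a scheme, the \emph{ladder}, that needs at most $1+\log_2 n$ instructor checks and two reviews per student.
It works when reading noise is small and the penalty is a large enough constant.
Each level of the ladder reviews all the submissions of the level above, mixed with about as many new ones.
The instructor checks one random report per level, and if it is wrong she penalizes the level \emph{above}.
A coalition can tell old submissions from new ones only by including much of the level above, and in that case it bears much of the penalty.

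Our second result is that the logarithm is unavoidable.
The bound holds for arbitrary bounded loss functions, hierarchical or not.
It requires that the scheme treat submissions symmetrically, choose its checks independently of the reports, and be \emph{sparse}, meaning that the assignments within any group of students overlap by a bounded amount per member.
Review trees, the ladder, and all schemes with bounded numbers of reviews per student and per submission are sparse.
If such a scheme makes $k$ checks, then some coalition of $e^{O(k)}$ students creates an equilibrium in which nobody else reads anything.

The two results also measure the price of individual fairness.
If coalitions have at most $s$ members, and the outcome of a check may affect at most $\Lambda$ students, then under the assumptions above the optimal number of checks is
\[
\Theta\left(1+\log s+s/\Lambda\right).
\]
Thus, against coalitions of every size, collective penalties reduce the instructor's work from linear to logarithmic.

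We end by varying what the students know.
If positions are drawn by lot after the coalitions have formed, six checks make all equilibria truthful with probability $1-O(1/n)$.
If the whole assignment is public, linearly many report-independent checks are needed even without coalitions.

\section{Related Work}

Peer prediction rewards evaluators by comparing their reports with each other \cite{miller,dasgupta}, and collusion-resistant variants are studied in \cite{jurca}.
The work in \cite{gao} shows that agents who share a cheap signal can coordinate on it instead of exerting effort, which motivates the use of ground truth.
It compares mechanisms by the probability with which each report must be checked.
The schemes in \cite{zarkoob} reduce this probability by letting checks depend on the reports.
Our lower bounds do not cover such checks.

The closest works are \cite{source} and its sequel \cite{evaluations}.
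The sequel extends review trees to noisy evaluations and variable effort, and shows that workers must know their level.
The mechanism in \cite{goel} also propagates trust from a constant number of gold tasks, and makes truthfulness dominant among strategies that treat all tasks alike.
These guarantees concern individual deviations.
We take from \cite{source} the idea of levels linked by hidden shared submissions, and the top-down induction.
Both \cite{evaluations} and \cite{checco} point out that workers can discover gold tasks by comparing their assignments.
We study the same behavior as an attack on the hierarchy itself.

In distributed computing, the schemes in \cite{golle,szajda} vary the number of copies of a task, so that an adversary who holds several copies cannot be sure of holding all of them.
The ladder uses the same kind of uncertainty.
In those works the participants outside the adversary's control are honest, whereas we must derive their honesty.
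The model in \cite{anta} partitions rational workers into unknown groups and asks for a unique equilibrium, as we do, but for a single task.
Secret partitions into coalitions with side payments also appear in auction design \cite{chen}.

In economics, collusion between supervisors and subordinates is studied in \cite{tirole}, and group penalties in \cite{holmstrom}.
Securing the incentives of agents one after another is the method of \cite{winter}.
The recent work in \cite{ichihashi} shows that monitoring hierarchies are the cheapest way to make effort the unique rationalizable outcome.
In its model agents act individually, and the objective is the total payment.

Our lower bound first solves a restricted game and then shows that the restriction does not bind, a technique from the study of approximate common knowledge \cite{monderer,kajii}.
The new steps are the construction of a coalition for which this works, and the charging of each of its members to the instructor's checks.
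We are not aware of earlier logarithmic bounds, upper or lower, on the supervision needed against coalitions.

\section{Problem Setting}

There is a set $U$ of $n\ge2$ students and a set $I$ of $n$ submissions.
Each submission $i$ has a quality $q_i$ in a finite set $Q$ of at least two grades.
The qualities are independent, and $q_i$ has a prior $\mu_i$ with $\mu_i(a)\ge\beta>0$ for all $a\in Q$.
In particular, $\beta\le1/2$.
Students can tell submissions apart at no cost, and $\mu_i$ accounts for whatever can be seen at a glance.

A \emph{reading} of submission $i$ costs $C>0$ and returns a grade drawn from a distribution $f_i(\cdot\mid q_i)$, where $f_i(a\mid a)\ge1-\eta$ for all $a$.
Readings are independent given the qualities.
As in \cite{source}, the instructor learns the true quality of any submission she grades.

\subsection{Grading Schemes}

\begin{definition}\label{def-scheme}
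A \emph{scheme} with stake $B$ and liability $\Lambda$ gives each student a fixed nonempty set of \emph{slots}, and operates as follows.
\begin{enumerate}
\item The instructor secretly draws $\omega$ from a finite probability space, independently of qualities and readings.
The value $\omega$ assigns a submission to each slot, so that every submission is assigned and no student receives the same one twice.
It also determines a list of \emph{checks}.
A check consists of a submission, which the instructor grades, and a set of at most $\Lambda$ students who are \emph{liable} for the check.
\item The students simultaneously report one grade in each slot.
\item Each student $u$ incurs a loss in $[0,B]$.
The loss is an arbitrary function of $\omega$, of all the reports, and of the true qualities found in the checks for which $u$ is liable.
\end{enumerate}
The scheme treats submissions symmetrically: the joint distribution of the assignment and the checked submissions is invariant under permutations of $I$.
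\end{definition}

The scheme is public, so students know their positions in it.
The choice $\Lambda=n$ places no limit on liability.
We write $a_i$ for the number of checks of submission $i$, and $A=\{i:a_i>0\}$.
The instructor's work is the expected number of checks, $k=\E\sum_i a_i$.

For $X\subseteq U$, let $\partial X$ be the set of submissions assigned to members of $X$, and let $d_X(i)$ be the number of members of $X$ who receive $i$.
We abbreviate $\partial\{u\}$ to $\partial u$.

\begin{definition}
A scheme is \emph{$R$-sparse} if $\E\sum_{i\in I}d_X(i)^2\le R|X|$ for every $X\subseteq U$.
\end{definition}

The sum counts the ordered pairs of slots of $X$ that hold the same submission.
Suppose that each student has at most $m$ slots.
If each submission has at most $r$ reviewers, the scheme is $mr$-sparse.
If the slots can be ordered so that each shares its submission with at most one earlier slot in expectation, the scheme is $3m$-sparse.
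A scheme that hands one gold submission to the whole class is not sparse for any constant $R$.

\subsection{Coalitions and Truthful Strategies}

The class is partitioned into \emph{coalitions} before $\omega$ is drawn.
A student who acts alone is a coalition of size one.
The \emph{view} of a coalition $S$ lists the submission in each of its slots.
Having seen its view, $S$ reads submissions in $\partial S$ adaptively, each at most $|S|$ times, and then chooses all its reports.
A \emph{pure strategy} is any rule for doing this.
A \emph{history} consists of a view and the results of the readings made.

A coalition minimizes its expected \emph{cost}, which is the sum of its members' losses, its reading costs, and its \emph{interests}.
The interest of $S$ in submission $i$ is an arbitrary function of the reports on $i$, with values in $[0,V]$.
Interests model the wish to help a friend or to harm a rival.
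This defines a finite game among the coalitions.

\begin{definition}\label{def-truthful}
A coalition \emph{grades $i$ truthfully} if both of the following hold.
\begin{enumerate}
\item[(T1)] It reads $i$ at least once.
\item[(T2)] If, given its readings, some grade has probability at least $3/4$ of being $q_i$, it reports that grade in all its slots that hold $i$.
\end{enumerate}
A pure strategy of $S$ is \emph{truthful} if, with probability one, it grades every $i\in\partial S$ truthfully.
A scheme \emph{resists coalitions of size $s$} if, for every partition into coalitions of at most $s$ students and all interests, every Nash equilibrium uses only truthful strategies.
\end{definition}

Lemma~\ref{lem-accuracy} in the Appendix justifies the name when $\eta\le\beta/18$.
A truthful student acting alone reports exactly what she read.
A truthful coalition may share or combine readings, and each of its reports is wrong with probability at most $3\eta/\beta$.
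If $\eta=0$, truthful reports are always correct.

\section{Grading with Known Positions}

We first construct a scheme that resists coalitions.
We then prove that its number of checks is optimal among sparse schemes, up to a constant factor.

\subsection{The Ladder Approach}\label{sec-ladder}

Let $L=\lfloor\log_2n\rfloor$, and let $N_\ell=\lfloor n/2^{L-\ell}\rfloor$ for $-1\le\ell\le L$.
Thus $N_{-1}=0$, $N_0=1$ and $N_L=n$.
For $0\le\ell\le L$, put $n_\ell=N_\ell-N_{\ell-1}=\lceil N_\ell/2\rceil$.
These numbers add up to $n$, and they satisfy
\begin{equation}\label{eq-sizes}
n_\ell\ge2^{\ell-1}\quad(\ell\ge0),\qquad
2N_{\ell-1}\le N_\ell\le2N_{\ell-1}+1\le5n_{\ell-1}\quad(\ell\ge1).
\end{equation}

\begin{definition}
The \emph{ladder} with parameters $s$, $\Lambda$ and $b>0$ is the following scheme.
\begin{itemize}
\item \emph{Levels.}
The students are divided into levels $0,\ldots,L$, of which level $0$ is the highest.
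Level $\ell$ has $n_\ell$ students, who own $N_\ell$ slots, one or two each.
\item \emph{Assignment.}
Let $I_L=I$, and let $I_{\ell-1}$ be a uniformly random subset of $I_\ell$ of size $N_{\ell-1}$.
Each set $I_\ell$ is assigned to the slots of level $\ell$ by an independent uniformly random bijection.
\item \emph{Peer losses.}
The \emph{top report} on a submission is the report made at the highest level that receives it.
A student loses $b$ for each of her reports that differs from the top report on the same submission.
\item \emph{Checks.}
The instructor checks the only report of level $0$, whose author loses $b$ if it is wrong.
A level $\ell\ge1$ is \emph{checked} if $n_{\ell-1}<4s$.
In that case level $\ell-1$ is divided into $\lceil n_{\ell-1}/\Lambda\rceil$ groups of at most $\Lambda$ students.
For each group, the instructor checks an independent uniformly random slot of level $\ell$.
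If the report in that slot is wrong, each member of the group loses $2b$.
\end{itemize}
\end{definition}

No student loses more than $4b$.
A slot of level $\ell$ shares its submission with $\sum_{j<\ell}N_j/N_\ell\le1$ higher slots in expectation, so the ladder is $6$-sparse.

Fix a coalition $S$.
Let $g_x$ be the report in slot $x$, and let $i(x)$ be the submission it holds.
Averaged over the choice of the checked slots, the loss of $S$ due to checks is
\begin{equation}\label{eq-checkloss}
\sum_{\ell=0}^{L}w_\ell\sum_{x\text{ in level }\ell}\one[g_x\ne q_{i(x)}],
\end{equation}
for weights $w_\ell\ge0$ that depend on $S$.
We have $w_0=b$ if $S$ contains the student of level $0$.
If level $\ell$ is checked and $S$ has $h$ members in level $\ell-1$, then $w_\ell=2bh/N_\ell$.

We say that $i$ \emph{enters $S$ at level $\ell$} if the highest slot of $S$ that holds $i$ is in level $\ell$.
In that case the top report on $i$ comes from outside $S$ exactly when $i\in I_{\ell-1}$.
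The analysis rests on two lemmas.
The first shows that whatever a coalition learns about $I_{\ell-1}$ is paid for by its liability.

\begin{lemma}\label{lem-pressure}
Fix a coalition $S$, a view, and a submission $i$ that enters $S$ at level $\ell$.
Let $\rho$ be the probability, given the view, that $i\in I_{\ell-1}$.
If $\ell\ge1$ and $S$ has $h$ members in level $\ell-1$, then
\begin{equation}\label{eq-rho}
\rho\ge\frac{n_{\ell-1}-2h}{N_\ell}.
\end{equation}
If $|S|\le s$, then at every level
\begin{equation}\label{eq-pressure}
\rho b+w_\ell\ge b/10.
\end{equation}
At level $0$ and at checked levels, \eqref{eq-pressure} holds for coalitions of every size.
\end{lemma}

\begin{proof}
Let $\ell\ge1$.
Condition on the whole assignment of levels $\ell,\ldots,L$, and on the contents of the slots of $S$ in levels $0,\ldots,\ell-1$.
This information determines the view.
Let $H\subseteq I_{\ell-1}$ be the set of submissions that $S$ holds in levels $0,\ldots,\ell-1$.
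Each of them lies in $I_{\ell-2}$ or is held by one of the $h$ members in level $\ell-1$.
Hence $|H|\le N_{\ell-2}+2h$.

The conditional distribution of the assignment of levels $0,\ldots,\ell-1$ is invariant under permutations of $I_\ell\setminus H$.
Since $i\in I_\ell\setminus H$, the conditional probability that $i\in I_{\ell-1}$ is
\[
\frac{N_{\ell-1}-|H|}{N_\ell-|H|}\ge\frac{N_{\ell-1}-|H|}{N_\ell}\ge\frac{n_{\ell-1}-2h}{N_\ell}.
\]
Averaging gives \eqref{eq-rho}.

If level $\ell$ is checked, the terms in $h$ cancel, and \eqref{eq-sizes} gives $\rho b+w_\ell\ge bn_{\ell-1}/N_\ell\ge b/5$.
If it is not checked and $|S|\le s$, then $h\le n_{\ell-1}/4$, so $\rho\ge n_{\ell-1}/(2N_\ell)\ge1/10$.
If $\ell=0$, then $w_0=b$.
\end{proof}

Call a pure strategy \emph{truthful at level $\ell$} if, with probability one, it grades truthfully every submission that enters the coalition at level $\ell$.
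The second lemma carries truthfulness down by one level.
Its proof uses the checks only through \eqref{eq-checkloss} and \eqref{eq-pressure}.

\begin{lemma}\label{lem-step}
Let $\eta\le\beta/18$ and $b>20(C+V)/\beta$.
Suppose that \eqref{eq-pressure} holds for all views of $S$ and all submissions that enter $S$ at level $\ell$.
Let $\pi$ be a pure strategy of $S$ that is truthful at levels $0,\ldots,\ell-1$ but not at level $\ell$.
Then some pure strategy $\pi'$, also truthful at levels $0,\ldots,\ell-1$, has strictly smaller expected cost than $\pi$ whenever all other coalitions are truthful at levels $0,\ldots,\ell-1$.
\end{lemma}

\begin{proof}
Choose a history of positive probability at which $\pi$ stops reading and violates (T1) or (T2), for a submission $i$ that enters $S$ at level $\ell$.
The probability of this history does not depend on the other coalitions.
The strategy $\pi'$ will differ from $\pi$ only at this history, and only in its treatment of $i$.
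It therefore remains truthful at the higher levels, and it changes the interests of $S$ by at most $V$.
All probabilities below are conditional on the history.

Let $F$ be the event $i\in I_{\ell-1}$.
Given the view, $F$ is independent of the qualities and of the readings of $S$.
Hence $\Pr(F)=\rho$, and conditioning on $F$ does not change the distribution of $q_i$.
On $F$, the top report $g^*$ on $i$ is made by another coalition, which $i$ enters above level $\ell$.
By Lemma~\ref{lem-accuracy}, on $F$ we have
\begin{equation}\label{eq-reference}
\Pr(g^*=q_i\mid\omega,\text{ all qualities, the readings of }S)\ge1-3\eta/\beta\ge5/6.
\end{equation}
Off $F$, the top report on $i$ is made by $S$ itself.
Then $S$ has no peer loss on $i$ if its reports on $i$ all agree, and it has a peer loss of at least $b$ otherwise.

\smallskip
\noindent\textbf{Case 1: (T1) fails.}
Let $\pi'$ read $i$ once and report the result $y$ in all slots that hold $i$.
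Consider one of these slots, and let $g$ be the grade that $\pi$ reports there.
Since $\pi$ has not read $i$, the quality $q_i$ has distribution $\mu_i$, and $\Pr(g\ne q_i)\ge\beta$.
Hence
\[
\Pr(g\ne q_i)-\Pr(y\ne q_i)\ge\beta-\eta\ge\beta/2.
\]
By \eqref{eq-reference},
\[
\Pr(g\ne g^*\mid F)-\Pr(q_i\ne g^*\mid F)
=\E\bigl[\one[g\ne q_i]\,(\one[g^*=q_i]-\one[g^*=g])\bigm|F\bigr]\ge\tfrac23\beta.
\]
Moreover, $\Pr(y\ne g^*\mid F)\le\Pr(q_i\ne g^*\mid F)+\eta$.
So, given $F$, the expected peer loss of the slot falls by at least $b(2\beta/3-\eta)\ge b\beta/2$.
Off $F$, the peer loss becomes zero.
Thus no slot does worse, and the highest slot alone gains at least
\[
(\rho b+w_\ell)\beta/2\ge\beta b/20>C+V.
\]
This exceeds the cost of the reading plus the change in interests.

\smallskip
\noindent\textbf{Case 2: (T2) fails.}
Some grade $a$ has $\Pr(q_i=a)\ge3/4$, and $\pi$ reports a different grade in some slot that holds $i$.
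Let $\pi'$ report $a$ in all these slots.
By \eqref{eq-reference}, $\Pr(g^*=a\mid F)\ge\frac34\cdot\frac56=\frac58$.
Hence every $g\ne a$ satisfies
\[
\Pr(g\ne q_i)-\Pr(a\ne q_i)\ge\tfrac12,\qquad
\Pr(g\ne g^*\mid F)-\Pr(a\ne g^*\mid F)\ge\tfrac14.
\]
Off $F$, the peer loss again becomes zero, so no slot does worse.
If the report in the highest slot changes, the gain is at least $\rho b/4+w_\ell/2\ge b/40$.
If it does not change, the reports of $\pi$ on $i$ disagree with each other, and the gain is at least $\rho b/4+(1-\rho)b\ge b/4$.
In both cases the gain is at least $b/40\ge\beta b/20>V$.
\end{proof}

We can now state the guarantee of the ladder.

\begin{theorem}\label{th-ladder}
Let $\eta\le\beta/18$ and $b>20(C+V)/\beta$.
In the ladder with parameters $s,\Lambda,b$, for every partition into coalitions of at most $s$ students and all interests, only truthful strategies survive the iterated elimination of strictly dominated strategies.
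In particular, the ladder resists coalitions of size $s$.
It makes at most
\[
4+\lceil\log_2s\rceil+8s/\Lambda
\]
checks, and at most $1+\lfloor\log_2n\rfloor$ checks when $\Lambda=n$.
\end{theorem}

\begin{proof}
For $\ell=0,\ldots,L$ in turn, eliminate the strategies that are not truthful at level $\ell$.
By Lemmas~\ref{lem-pressure} and~\ref{lem-step}, each is strictly dominated in the game that remains at that point.
Only truthful strategies are left at the end.
In a finite game the outcome of iterated strict dominance does not depend on the order of elimination, and no Nash equilibrium uses an eliminated strategy.

By \eqref{eq-sizes}, $n_j<4s$ implies $j<3+\log_2s$.
So at most $3+\lceil\log_2s\rceil$ levels are checked.
If $j^*$ is the largest index with $n_{j^*}<4s$, then $\sum_{j\le j^*}n_j=N_{j^*}\le2n_{j^*}<8s$.
Using $\lceil n_j/\Lambda\rceil\le1+n_j/\Lambda$ and adding the check at level $0$ gives the first bound.
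When $\Lambda=n$, there is at most one check per level.
\end{proof}

\begin{corollary}\label{cor-exact}
Under the assumptions of Theorem~\ref{th-ladder}, in every equilibrium each report is correct with probability at least $1-3\eta/\beta$.
If $\eta=0$, all reports are correct and no student incurs any loss.
\end{corollary}

\emph{Example.}
In a course with one million students, take $s=\Lambda=n$.
Each student reviews at most two submissions, and the instructor makes $20$ checks.
The guarantee covers every partition, including the one in which the whole course is a single coalition.

\medskip
The instructor does not need to know the priors, the noise distributions, or the partition.
Also, the proofs use $C$ and $\eta$ only as upper bounds, so the cost and the noise may vary with the coalition and the submission.
In particular, the guarantee holds when a student draws her own submission, knows its quality for free, and values its grade by at most $V$.

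\subsection{A Lower Bound on the Instructor's Work}\label{sec-lower}

We now consider an arbitrary scheme with stake $B\ge C$, and we put $\gamma=C/B\le1$.
We take all interests to be zero.
The arguments of this subsection hold for every noise level and do not use $|I|=n$.

The goal is to find a coalition that reads the submissions likely to be checked, and that contains every student likely to hold one of them.
We again need two lemmas.
The first gives a condition under which reading can be confined to prescribed sets.

Suppose that each coalition $T$ is \emph{permitted} to read a set $P_T\subseteq\partial T$ determined by its view.
For $i\in\partial T$, define $e_{T,i}=|T|$ if $i$ is permitted to some other coalition.
Otherwise, let $e_{T,i}$ be the number of members of $T$ who are liable for a check of $i$.
Note that $e_{T,i}$ is determined by $\omega$.

\begin{lemma}\label{lem-confine}
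Suppose that $\E[e_{T,i}\mid\text{view of }T]\le\gamma$ for every coalition $T$, every view, and every $i\in\partial T\setminus P_T$.
Then there is a Nash equilibrium in which each coalition reads only permitted submissions.
The same holds if the views are enlarged to include further information about $\omega$.
\end{lemma}

\begin{proof}
The game restricted to strategies that read only permitted submissions is finite, so it has a mixed Nash equilibrium $\sigma$.
Let $\pi$ be any unrestricted pure strategy of a coalition $T$.
Define a randomized strategy $\tilde\pi$ as follows.
It privately draws a fictitious quality from $\mu_i$ for each $i\in\partial T\setminus P_T$.
It then follows $\pi$, but replaces each reading of such an $i$ by a free simulated reading of the fictitious quality.
This is a mixture of restricted strategies.
It therefore suffices to show that $\tilde\pi$ costs no more than $\pi$ against $\sigma$.

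Fix the view of $T$ and run $\pi$.
Let $J$ be the random set of submissions outside $P_T$ that it reads.
Obtain $q'$ from $q$ by redrawing $q_i$ independently from $\mu_i$ for each $i\in J$.
Consider a second outcome with the same $\omega$, the same reports of $T$, and the same pure strategies of the others, but in which the checks and the others' readings use $q'$.
We couple the two outcomes so that the others' readings of submissions outside $J$ give the same results.

Given $\omega$ and the readings of $T$, the coordinates of $q'$ are independent.
They follow the posterior of $T$ on $P_T$, and the prior elsewhere.
Under $\tilde\pi$, the true qualities have exactly this distribution given $\omega$ and the real and simulated readings.
These readings are themselves distributed as the readings of $\pi$.
Hence the losses in the second outcome are distributed as the losses under $\tilde\pi$.

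If no element of $J$ is permitted to another coalition, all reports agree in the two outcomes.
Then only students liable for a check on $J$ can have different losses.
In any case, the total loss of $T$ changes by at most $B|T|$.
So the change is always at most $B\sum_{i\in J}e_{T,i}$.
Given the view, $J$ is independent of $\omega$.
The expected change is therefore at most $B\gamma\,\E|J|=C\,\E|J|$, and $\tilde\pi$ saves at least this much in reading costs.
\end{proof}

The second lemma is the only place where sparsity matters.
It says that few submissions can reach only few students.
For a random set $Z\subseteq I$ determined by $\omega$, define the nonrandom set
\[
X(Z)=\{u\in U:\Pr(\partial u\cap Z\ne\emptyset)>\gamma\}.
\]

\begin{lemma}\label{lem-reach}
In an $R$-sparse scheme, $\E|Z|\ge\gamma^2|X(Z)|/R$.
\end{lemma}

\begin{proof}
Write $X=X(Z)$.
By the Cauchy--Schwarz inequality,
\[
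\gamma|X|\le\E\sum_{i\in Z}d_X(i)\le\Bigl(\E|Z|\cdot\E\sum_{i\in I}d_X(i)^2\Bigr)^{1/2}\le\bigl(\E|Z|\cdot R|X|\bigr)^{1/2}.
\]
Squaring gives the claim.
\end{proof}

We now build the coalition one student at a time.
Roughly speaking, the instructor can force a $j$-th member into it only by spending on the order of $1/\min(j,\Lambda)$ further checks.

\begin{theorem}\label{th-lower}
Let $1\le s\le n$.
Consider an $R$-sparse scheme, as in Definition~\ref{def-scheme}, with stake $B\ge C$ and liability $\Lambda$.
Suppose that its expected number of checks satisfies
\begin{equation}\label{eq-few}
k<\frac{\gamma^3}{2R}\sum_{j=1}^{s}\frac1{\min(j,\Lambda)}.
\end{equation}
Then there is a set $S$ of fewer than $s$ students, possibly empty, with the following property.
When $S$ is a coalition and everyone else acts alone, there is a Nash equilibrium in which no student outside $S$ reads anything.
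In this equilibrium the students read fewer than $Rs$ distinct submissions.
\end{theorem}

\begin{proof}
Put $\tau_j=\gamma/\min(j,\Lambda)$ for $1\le j\le s$, and $\tau_{s+1}=0$.
We construct nonrandom sets $S_j$ of $j$ students, and random sets $P_j\subseteq\partial S_j$ determined by the view of $S_j$.
Start with $S_0=P_0=\emptyset$.
At step $j=0,\ldots,s-1$, stop if $X(P_j\cup A)\subseteq S_j$.
Otherwise pick a student $u\in X(P_j\cup A)\setminus S_j$, and set
\[
S_{j+1}=S_j\cup\{u\},\qquad
P_{j+1}=P_j\cup\bigl\{i\in\partial S_{j+1}:\E[a_i\mid\text{view of }S_{j+1}]>\tau_{j+1}\bigr\}.
\]

\smallskip
\noindent\textbf{The construction stops.}
Suppose instead that it produces $S_s$, and let $p_j=\E|P_j|$.
The sets $P_j$ increase with $j$, so $S_j\subseteq X(P_j\cup A)$.
Since $\E|A|\le k$, Lemma~\ref{lem-reach} gives
\begin{equation}\label{eq-growth}
p_j\ge\gamma^2j/R-k\qquad(1\le j\le s).
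\end{equation}
The set $P_j\setminus P_{j-1}$ is determined by the view of $S_j$.
Conditioning on that view gives
\[
\E\sum_{i\in P_j\setminus P_{j-1}}a_i\ge\tau_j(p_j-p_{j-1}).
\]
These sets are disjoint for different $j$.
We sum over $j$, sum by parts, and use \eqref{eq-growth} together with $\tau_j\ge\tau_{j+1}$:
\[
k\ge\sum_{j=1}^s\tau_j(p_j-p_{j-1})
=\sum_{j=1}^s(\tau_j-\tau_{j+1})p_j
\ge\frac{\gamma^2}{R}\sum_{j=1}^s\tau_j-\tau_1k.
\]
Since $\tau_1=\gamma\le1$, this contradicts \eqref{eq-few}.

\smallskip
\noindent\textbf{The equilibrium.}
Let the construction stop at step $j<s$.
Put $S=S_j$, permit $S$ to read $P_j$, and permit the other students nothing.
We verify the hypothesis of Lemma~\ref{lem-confine}.

For $i\in\partial S\setminus P_j$ we have $e_{S,i}\le\min(j,\Lambda a_i)\le\min(j,\Lambda)\,a_i$.
By the definition of $P_j$, its expectation given the view of $S$ is at most $\min(j,\Lambda)\,\tau_j=\gamma$.

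For $u\notin S$ and $i\in\partial u$, the number $e_{\{u\},i}$ is at most the indicator of the event $\partial u\cap(P_j\cup A)\ne\emptyset$.
This event has probability at most $\gamma$, because the construction stopped.
By the symmetry of the scheme, renaming the submissions renames $P_j$ in the same way, so the event is invariant under renaming.
The view of $u$ is a list of distinct submissions, and any two such lists differ by a renaming.
Hence the event has the same probability given every view of $u$.

Lemma~\ref{lem-confine} now provides the equilibrium.
Sparsity applied to a single student shows that she has at most $R$ slots, so $|\partial S|<Rs$.
\end{proof}

The sum in \eqref{eq-few} is at least $\ln(s+1)$, which gives the following consequence.

\begin{corollary}\label{cor-constant}
Consider an $R$-sparse scheme with stake $B\ge C$, any liability, and $k$ expected checks.
If $s=\lfloor\exp(2Rk/\gamma^3)\rfloor\le n$, the conclusion of Theorem~\ref{th-lower} holds for this $s$.
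\end{corollary}

\emph{Example.}
Consider a complete review tree \cite{source} with branching factor $K\ge2$, whose leaves hold the submissions in random order.
Every student reviews $K$ submissions, and a random one of them is also reviewed by her parent.
The tree is $3K$-sparse and has $k=K$, so the corollary applies.
Here we can describe a coalition explicitly.
Let $d=1+\lceil\log_K(B/C)\rceil$, and let $S$ consist of the students at depths $1,\ldots,d$.
Permit $S$ to read the $K^2$ submissions held at depth $1$, which include all the checked ones.
A student at depth $d'>d$ holds one of these with probability $K^{-(d'-2)}\le\gamma$, whatever her view.
By Lemma~\ref{lem-confine}, there is an equilibrium in which the whole class reads at most $K^2$ submissions.
The coalition has at most $2K^2B/C$ members, whatever the loss function and the size of the class.

\medskip
Combining the two theorems gives our main result.

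\begin{theorem}\label{th-main}
Let $\eta\le\beta/18$, $B>80(C+V)/\beta$, $R\ge6$, and $1\le s,\Lambda\le n$.
Among the $R$-sparse schemes of Definition~\ref{def-scheme} with stake $B$ and liability $\Lambda$, the optimal expected number of checks for resisting coalitions of size $s$ is
\[
\Theta\left(1+\log s+s/\Lambda\right).
\]
The implied constants depend only on $R$ and $B/C$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th-ladder} with $b=B/4$.
For the lower bound, the equilibrium of Theorem~\ref{th-lower} is not truthful, since some student lies outside $S$ and violates (T1).
So a scheme that resists coalitions of size $s$ must violate \eqref{eq-few}.
The sum in \eqref{eq-few} is at least $\max(1,\ln s,s/\Lambda)$.
\end{proof}

The lower bound concerns guarantees that hold for all partitions and all equilibria.
It does not assert that the members of $S$ prefer the bad equilibrium to a truthful one.

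\subsection{Fairness and Incentives}

The ladder penalizes students for reports that they did not make.
Theorem~\ref{th-main} explains why liability must be spread widely.
If each check may affect only a bounded number of students, a sparse scheme needs $\Omega(n)$ checks to resist all coalitions, which is the order of grading everything.
To manage with $O(\log n)$ checks, it needs $\Lambda=\Omega(n/\log n)$.

The harm that these checks do to bystanders is limited.
A wrong report at level $\ell\ge1$ costs all of level $\ell-1$ together at most $2bn_{\ell-1}/N_\ell\le b$ in expectation.
When readings are exact, Corollary~\ref{cor-exact} shows that no penalty is imposed in any equilibrium.

\section{Grading with More or Less Secrecy}

So far, coalitions could depend on the students' positions, and each coalition saw only its own part of the assignment.
We now change each of these assumptions in turn.

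\subsection{Random Positions}

Suppose that the partition is fixed first, and that the students are then placed in the $n$ positions of a scheme by a public, uniformly random permutation.
This is appropriate when coalitions are existing circles of friends.
A small coalition is now unlikely to occupy much of a level.
Large coalitions can all be deterred by a single check for which the whole class is liable.

\begin{theorem}\label{th-lottery}
Let $\eta\le\beta/18$ and $b>20(C+V)/\beta$, and fix an integer $t\ge1$.
There is a $6$-sparse scheme with stake $17b$, liability $n$, and at most $5+\lceil\log_2t\rceil$ checks, with the following property.
For every partition, with probability $1-O(n^{-t/2})$ over the placement, only truthful strategies survive the iterated elimination of strictly dominated strategies, whatever the interests.
The implied constant depends only on $t$.
\end{theorem}

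\begin{proof}
Take the ladder with parameters $s=t$, $\Lambda=n$ and $b$.
By the count in the proof of Theorem~\ref{th-ladder}, it makes at most $4+\lceil\log_2t\rceil$ checks.
We add at most one more.
Select level $\ell$ with probability $\frac14\sqrt{N_\ell/n}$; these probabilities add up to at most $\frac14\sum_{j\ge0}2^{-j/2}<1$.
Check a uniformly random slot of the selected level, and charge every student $13b$ if its report is wrong.

For a coalition $S$, this adds $13b|S|/(4\sqrt{nN_\ell})$ to the weight $w_\ell$ in \eqref{eq-checkloss}.
Put $\delta_\ell=\frac1{32}\sqrt{N_\ell/n}$.
If $|S|\ge\delta_\ell n$, the added weight exceeds $b/10$.
By Lemma~\ref{lem-pressure} and \eqref{eq-sizes}, inequality \eqref{eq-pressure} can therefore fail only in the following situation: level $\ell\ge1$ has $\nu=n_{\ell-1}\ge4t$, and a coalition of fewer than $\delta_\ell n$ students occupies more than $\nu/4$ positions of level $\ell-1$.

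Fix such a level, and let $r=\lfloor\nu/4\rfloor\ge t$.
The probability that $r+1$ given positions all belong to one such coalition is at most $\sum_S(|S|/n)^{r+1}\le\delta_\ell^{\,r}$, where the sum is over these coalitions.
There are at most $2^\nu\le8\cdot16^r$ sets of positions.
The probability of failure at level $\ell$ is thus at most
\[
8(16\delta_\ell)^r=8\cdot2^{-r}(N_\ell/n)^{r/2}\le8\cdot2^{-\lfloor\nu/4\rfloor}(5\nu/n)^{t/2}.
\]
Different unchecked levels have different values of $\nu$, because $n_{j+1}\ge N_j\ge2n_j-1$.
The series $\sum_\nu2^{-\lfloor\nu/4\rfloor}(5\nu)^{t/2}$ converges, so the total failure probability is $O(n^{-t/2})$.
When no failure occurs, Lemma~\ref{lem-step} applies to every coalition at every level, and we conclude as in Theorem~\ref{th-ladder}.
\end{proof}

With $t=2$, six checks give failure probability $O(1/n)$, and each further check doubles the exponent.
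No sparse scheme makes the exponent grow faster than exponentially in the number of checks.
Indeed, let $S$ be the set of positions given by Corollary~\ref{cor-constant}, and let the class consist of one coalition of size $|S|$ and of students acting alone.
The coalition is placed exactly on $S$ with probability at least $n^{-|S|}$, and $|S|\le\exp(2Rk/\gamma^3)$.

\subsection{Public Assignments}

At the other extreme, suppose that every student sees the entire assignment, though not the checks.
Then no hierarchy helps.

\begin{proposition}
Consider any scheme of Definition~\ref{def-scheme}, sparse or not, with stake $B\ge C$ and $k$ expected checks.
Suppose that the assignment is public, all students act alone, and all interests are zero.
Then there is a Nash equilibrium in which the students read at most $kB/C$ distinct submissions in expectation.
\end{proposition}

\begin{proof}
Let $P=\{i:\E[a_i\mid\text{assignment}]>\gamma\}$, so that $\E|P|\le k/\gamma$.
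Permit each student $u$ to read $P\cap\partial u$.
A submission $i\notin P$ is permitted to nobody, so $e_{\{u\},i}\le a_i$.
Lemma~\ref{lem-confine} applies, with the whole assignment as each student's view.
\end{proof}

Making every equilibrium truthful therefore takes at least $nC/B$ checks in this case.

\section{Conclusions}

We studied how much an instructor must grade in order to keep a class truthful when students collude.
For sparse, symmetric schemes with known positions and report-independent checks, with small noise and a large enough fixed stake, the answer is $\Theta(1+\log s+s/\Lambda)$.
In this class, the constant instructor work of review trees cannot be kept when students compare assignments and pool rewards.
The ladder shows that logarithmic work is enough against all coalitions, because it makes the students who could reveal the hidden overlaps liable for the resulting errors.
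Drawing positions after coalitions have formed restores constant work, with high probability.

Several questions remain.
We do not know whether checks that depend on the reports, or assignments that are not sparse, can give the same worst-case guarantee with $o(\log n)$ checks.
Our upper and lower bounds do not match in their dependence on the stake.
Finally, we have not optimized the constants in the conditions on stake and noise, and classroom use would require better ones.

\section*{APPENDIX}

The following lemma bounds the error of a truthful coalition, however it decides when to stop reading.
We use Ville's inequality: a nonnegative supermartingale that starts at $x$ ever exceeds $\lambda>0$ with probability at most $x/\lambda$.

\begin{lemma}\label{lem-accuracy}
Let $\eta\le\beta/18$.
Consider a view at which a coalition grades $i$ truthfully with probability one.
Conditionally on any $\omega$ that produces this view, on all qualities, and on the readings of all other coalitions, its reports on $i$ all equal $q_i$ with probability at least $1-3\eta/\beta$.
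If it reads $i$ exactly once, it reports the result of that reading.
\end{lemma}

\begin{proof}
Write $q=q_i$, $\mu=\mu_i$ and $f=f_i$.
Generate in advance the results $y_1,y_2,\ldots$ of the coalition's successive readings of $i$.
Under the stated conditioning, they are independent with distribution $f(\cdot\mid q)$.
The submissions are independent, and each decision to read depends only on earlier observations.
Hence, after $m$ readings of $i$, the coalition's posterior odds against the grade $q$ are
\[
O_m=\sum_{a\ne q}\frac{\mu(a)}{\mu(q)}\prod_{r=1}^m\frac{f(y_r\mid a)}{f(y_r\mid q)}.
\]
Each likelihood ratio has expectation at most one, so $(O_m)$ is a nonnegative supermartingale.
By (T1) and (T2), a report can be wrong only if $O_m>1/3$ for some $m\ge1$.
The event $y_1\ne q$ has probability at most $\eta$.
Given $y_1=q$, we apply Ville's inequality from time $1$.
The probability of a wrong report is therefore at most
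\[
\eta+f(q\mid q)\cdot3\sum_{a\ne q}\frac{\mu(a)f(q\mid a)}{\mu(q)f(q\mid q)}
\le\eta+\frac{3\eta(1-\beta)}{\beta}\le\frac{3\eta}{\beta}.
\]
After a single reading with result $y$, the odds against the grade $y$ are at most $\eta(1-\beta)/(\beta(1-\eta))\le\eta/\beta<1/3$.
By (T2), the coalition reports $y$.
\end{proof}

\end{document}
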